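\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deep $\ell_1$-regularized ReLU Networks Have Learning Exponent $2/3$\\ under Product and Log-concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We study the improper agnostic learning of ReLU networks of any depth and width. Suppose that the network has $k$ hidden layers, that the incoming weights of each neuron have $\ell_1$-norm at most $L$, and put $V=L^{k+1}$. When the input has a product or Gaussian distribution with $\E\|x\|^2\le1$, we give a kernel method that reaches excess risk $\epsilon$ in time $\poly(d)\cdot\exp(\widetilde O((V/\epsilon)^{2/3}))$. The usual polynomial method needs $\exp(\Omega(V/\epsilon))$ already for one neuron. The exponent $2/3$ is optimal, even for one hidden layer, if continuous LWE is exponentially hard. For every log-concave distribution we construct a kernel with the same guarantee, though we do not know how to evaluate it efficiently. This determines, up to logarithmic factors in the exponent, the statistical query complexity under each such distribution. It depends only on $V/\epsilon$ and the covariance spectrum.
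\end{abstract}

\section{Introduction}

The neural networks used in practice are deep and wide, and most are built from the rectified linear unit (ReLU) or a close relative. Their capacity is controlled by the size of the weights more than by the number of neurons. It is therefore natural to ask how much computation is needed to predict as well as the best network whose weights are bounded.

Zhang, Lee and Jordan~\cite{zlj}, building on Shalev-Shwartz et al.~\cite{sss}, showed that a recursively defined kernel achieves this in polynomial time when the depth and the $\ell_1$-norms are constant. Their activation must have an everywhere convergent power series. This admits a smoothed hinge but excludes the ReLU. They also proved, under a cryptographic assumption, that the running time cannot be polynomial in the norm bound. Its true order was left open.

Goel et al.~\cite{gkkt} reached the ReLU by approximating it with polynomials. They learn one neuron on the unit ball in time $\poly(d)\cdot2^{O(1/\epsilon)}$ under any distribution, and they ask whether the dependence on $\epsilon$ can be improved. The degrees multiply from layer to layer, so with $k$ hidden layers their exponent grows like $\epsilon^{-k}$. Better bounds are available if the eigenvalues of the kernel matrix decay quickly~\cite{gk}.

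Another line of work restricts the input distribution and uses low-degree $L^1$ regression~\cite{kkms,bow}. Under the standard Gaussian, one ReLU has $L^1$-approximants of degree about $1/\epsilon$~\cite{dkpz}, and by linearity so does one hidden layer of bounded norm. For deeper networks of unrestricted width, the available bound is the degree $O(1/\epsilon^2)$ that holds for every Lipschitz function. On the scale of the unit ball, after the leading principal components are treated separately, this route also stops at time $\exp(\widetilde O(1/\epsilon))$. For general log-concave distributions polynomials do far worse. Under the two-sided exponential law, degree $n$ approximates Lipschitz functions only to within order $1/\log n$~\cite{lubinsky}.

\subsection{Our contribution}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the input covariance, let $V$ be the product of the norm bounds of the layers, and define
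\[
D=\min\{i\ge1:\ V\sqrt{\lambda_i}\le\epsilon\, i\}.
\]
If $\E\|x\|^2\le1$, then $D\le\lceil(V/\epsilon)^{2/3}\rceil$. We show that $D$ governs the complexity of learning at every depth and width.
\begin{itemize}
\item For every product distribution and every Gaussian, an explicit algorithm learns in time $\poly(d)\cdot\exp(\widetilde O(D))$. It does not need to know the distribution.
\item For every log-concave distribution there is a kernel with which $\exp(\widetilde O(D))$ samples and kernel evaluations suffice.
\item For every log-concave distribution, statistical query algorithms have complexity $\exp(\Omega(D))$, already for one hidden layer. For Gaussians this extends to all algorithms if continuous LWE is exponentially hard.
\end{itemize}
For these distributions, then, depth has no computational price beyond its effect on $V$. Unlike~\cite{zlj,gkkt}, we need an assumption on the input distribution, and the distribution-free question of Goel et al.\ remains open. The labels are arbitrary throughout.

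The proof does not approximate the activation. We observe that the ReLU never increases the $L^1$-distance between a function and its average under a stationary Markov step. A step that moves linear functions little on average therefore moves every deep network little. The task becomes to find such a step with few slowly decaying modes. For product distributions we resample coordinates. For log-concave distributions we use the diffusion attached to the moment map, under which linear functions are exact eigenfunctions and the curvature is positive.

Several ingredients are borrowed. The contraction is a relative of Kato's inequality~\cite{kato} and of Korovkin's theorem on positive operators. The passage from $L^1$ noise stability to low degree is that of Feldman et al.~\cite{fkv}, recently applied to Gaussian surface area by Pesenti et al.~\cite{psw}. The diffusion and its curvature come from~\cite{cek,klartag,kolesnikov}, and Milman~\cite{milman} used Harnack inequalities to count eigenvalues. Periodic labels are a standard source of hardness~\cite{svwx,szb,dkr}.

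Section~\ref{sec:setup} states the problem. Section~\ref{sec:alg} presents the algorithm, the main theorem and examples. Section~\ref{sec:hard} gives the matching hardness result. All proofs are in the appendix.

\section{Problem Setup}
\label{sec:setup}

A network $\nn$ with $k$ hidden layers maps $y^{(0)}=x\in\R^d$ to a real number by
\[
y^{(p)}_i=\sigma\Big(\sum_j w^{(p-1)}_{i,j}y^{(p-1)}_j+b^{(p)}_i\Big)
\quad\mbox{and}\quad
\nn(x)=\sum_j w^{(k)}_{1,j}y^{(k)}_j+b.
\]
The widths are arbitrary. We write $w_j\in\R^d$ for the weight vector of the $j$-th neuron of the first hidden layer, and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive universal constants. Running times count arithmetic operations on real numbers.

\begin{assumption}\label{as:weights}
Each $w_j$ satisfies $\|w_j\|\le L$. The incoming weights of every later neuron, and of the output, have $\ell_1$-norm at most $L$. The biases are arbitrary subject to $|\nn(0)|\le V$, where $V:=L^{k+1}$. The set of such networks is denoted by $\nn_{k,L,\sigma}$.
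\end{assumption}

These are the weight constraints of~\cite{zlj}. Let $c_j$ be the sum, over all paths from the $j$-th first-layer neuron to the output, of the product of the absolute weights on the path. If $\sigma$ is $1$-Lipschitz, induction on the layers gives
\begin{equation}\label{eq:path}
\sum_jc_j\|w_j\|\le V
\quad\mbox{and}\quad
|\nn(x)-\nn(x')|\le\sum_jc_j|\ip{w_j}{x-x'}|.
\end{equation}
Our upper bounds use the weight constraints only through~\eqref{eq:path}, so $V$ may be replaced by any bound on the path norm $\sum_jc_j\|w_j\|$ and on $|\nn(0)|$.

\begin{assumption}\label{as:inputs}
The distribution $\mu$ of $x$ satisfies $\E\ip{w}{x}^2\le\|w\|^2$ for all $w$, and $\E\|x\|^2\le\tau$ for some $\tau\ge1$.
\end{assumption}

Inputs in the unit ball have $\tau=1$, and isotropic inputs have $\tau=d$. We call $\mu$ a product distribution if the coordinates of $x$ are independent. We call it log-concave if it has a log-concave density on its affine hull.

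The loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz, with $\E|\ell(0,y)|<\infty$. The conditional law of $y$ given $x$ is arbitrary. From independent examples we want a predictor $\widehat f$, of any form, such that
\begin{equation}\label{eq:goal}
\E[\ell(\widehat f(x),y)]\le\inf_{\nn\in\nn_{k,L,\sigma}}\E[\ell(\nn(x),y)]+\epsilon.
\end{equation}

\begin{definition}[rectifier]
A function $\sigma:\R\to\R$ is a rectifier if it is convex, non-decreasing and $1$-Lipschitz.
\end{definition}

The ReLU $t_+=\max(0,t)$, the leaky ReLU, the softplus and the smoothed hinge of~\cite{zlj} are rectifiers.

\begin{definition}[effective dimension]
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the covariance of $\mu$, and set $\lambda_i=0$ for $i>d$. The effective dimension $D$ is the least integer $i\ge1$ with $V\sqrt{\lambda_i}\le\epsilon i$.
\end{definition}

Since $\lambda_i\le\min(1,\tau/i)$, we have
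\begin{equation}\label{eq:D}
D\le\Big\lceil\min\big\{V/\epsilon,\ \tau^{1/3}(V/\epsilon)^{2/3}\big\}\Big\rceil.
\end{equation}
Dividing $\epsilon$ by an integer multiplies $D$ by at most that integer.

\section{Algorithm and Theoretical Result}
\label{sec:alg}

We begin with the kernels, which we define for $V=1$ and $\epsilon\le1/2$. Let $m=\lceil2\tau/\epsilon^2\rceil$. A \emph{sketch}~\cite{ccf} is a random $m\times d$ matrix $R$ with independent columns, each having a single nonzero entry. That entry is a uniform sign placed in a uniform row. We refer to the rows as buckets. For a fixed sketch, $Rx$ has independent coordinates if $x$ does, and it is log-concave if $x$ is.

For product distributions, clip each coordinate of $z=Rx$ to $[-\sqrt\tau/\epsilon,\sqrt\tau/\epsilon]$ and round it to the nearest multiple of $\epsilon/\sqrt m$. Call the result $\bar z(x)$. The \emph{Hamming kernel} is
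\begin{equation}\label{eq:hamming}
K_R(x,x')=\prod_{b=1}^m\Big(1-\frac1m+\frac1m\,\mathbf 1[\bar z_b(x)=\bar z_b(x')]\Big).
\end{equation}
It does not depend on $\mu$, and it can be evaluated in time $O(d+m)$.

For log-concave distributions, cut the space into cells along the top $D-1$ principal directions. Within each cell, take the transition density of the diffusion in Lemma~\ref{lem:diffusion} below, run on $Rx$ for time $\log(1+m/\epsilon^2)$. We call the result the \emph{heat kernel} of $\mu$ and also denote it by $K_R$. Appendix~\ref{app:approx} gives the exact definition. Both kernels satisfy $K_R(x,x)\le1$.

\subsection{Algorithm}

Algorithm~\ref{alg:main} averages the kernel over a few sketches and minimizes the empirical risk over a ball of the reproducing kernel Hilbert space. We write $\|\cdot\|_K$ for the norm of that space. The optimization problem is convex, and it can be solved to accuracy $\epsilon/4$ in time $\poly(n,B'/\epsilon)$ once the kernel matrix is known. For Gaussian inputs, we first rotate the data into the eigenbasis of a sample covariance matrix and then use the Hamming kernel.

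\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Examples $\{(x_i,y_i)\}_{i=1}^n$; loss $\ell$; number of sketches $J$; radius $B'$.}
Draw independent sketches $R_1,\dots,R_J$ and set $K=\frac1J\sum_{s=1}^JK_{R_s}$.\;
Solve
\[
\widehat\alpha=\arg\min_{\alpha\in\R^n}\frac1n\sum_{j=1}^n\ell\Big(\sum_{i=1}^n\alpha_iK(x_i,x_j),\,y_j\Big)
\quad\mbox{s.t.}\quad\sum_{i,j=1}^n\alpha_i\alpha_jK(x_i,x_j)\le B'^2.
\]
\KwOut{Predictor $\widehat f(x)=\sum_{i=1}^n\widehat\alpha_iK(x_i,x)$.}
\caption{Sketched Kernel Method}
\label{alg:main}
\end{algorithm}

\subsection{Main Result}

Let $P$ be a Markov operator with stationary distribution $\nu$, so that $Pf(x)=\E[f(x')\mid x]$ for a pair $(x,x')$ whose two marginals are $\nu$. Define the seminorm
\[
[f]_P=\|Pf-f\|_{L^1(\nu)}.
\]
The first lemma is the reason that depth plays no role. See Appendix~\ref{app:contraction} for the proof.

\begin{lemma}\label{lem:contraction}
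If $\sigma$ is a rectifier, then $[\sigma\circ g]_P\le[g]_P$ for every $g\in L^1(\nu)$. Consequently, if $\nu$ has a finite first moment, every network with activation $\sigma$ satisfies
\[
[\nn]_P\le\sum_jc_j\,[\ip{w_j}{\cdot}]_P.
\]
The same bound holds, with an extra factor of $2$, for $\nn$ clipped to an interval $[-M,M]$.
\end{lemma}

The right-hand side involves only the \emph{mean} displacement $\E[x'\mid x]-x$. A diffusion run for time $t$ moves a point by about $\sqrt t$ in each direction, and this is all that a Lipschitz bound can use. Its mean displacement is about $t$. For an illustration, let $P$ flip one random coordinate of $\{-1,1\}^d$. Then $[\nn]_P\le2V/d$, and $P$ negates the parity function. So no rectifier network, however deep, has correlation above $V/d$ with parity.

The second lemma supplies a suitable diffusion for log-concave distributions. See Appendix~\ref{app:diffusion} for the proof.

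\begin{lemma}\label{lem:diffusion}
Let $\nu$ have density $e^{-U}$ on $\R^m$, where $U$ is smooth and $\alpha I\preceq\nabla^2U\preceq\beta I$ for some $0<\alpha\le\beta$. There is a Markov semigroup $P_t=e^{-tA}$, self-adjoint on $L^2(\nu)$, and a function $r\ge0$ with $\int r\,d\nu\le m$, such that for all $t>0$:
\begin{enumerate}
\item[(i)] $P_tu=e^{-t}u$ for every affine function $u$ with mean zero;
\item[(ii)] $|P_th(z)|^2\le\exp\big(r(z)/(e^t-1)\big)\,\|h\|_{L^2(\nu)}^2$ for every $h\in L^2(\nu)$ and every $z$.
\end{enumerate}
\end{lemma}

Neither conclusion depends on $\alpha$ or $\beta$, which lets us pass to all log-concave distributions. Together the two lemmas place every network close to a ball of the Hilbert space. See Appendix~\ref{app:approx} for the proof.

\begin{lemma}\label{lem:approx}
Let Assumption~\ref{as:inputs} hold, and let $\nn$ be a rectifier network with $\sum_jc_j\|w_j\|\le1$ and $|\nn(0)|\le1$. Let $\epsilon\le1/2$, and let $D$ be the effective dimension for $V=1$. Suppose that $\mu$ is a product distribution and $K_R$ is the Hamming kernel, or that $\mu$ is log-concave and $K_R$ is its heat kernel. Then
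\[
\E_R\Big[\inf_{\|g\|_{K_R}\le B}\|\nn-g\|_{L^1(\mu)}\Big]\le33\epsilon,
\quad\mbox{where}\quad B=(\tau/\epsilon)^{CD\log(1/\epsilon)}.
\]
\end{lemma}

\noindent A standard generalization bound now yields the main result. See Appendix~\ref{app:main} for the proof.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:weights} and~\ref{as:inputs} hold, let $\sigma$ be a rectifier, and let $\epsilon\le V/2$. Let $D$ be the effective dimension, or an upper bound on it that is given to the learner, and put
\[
T=(\tau V/\epsilon)^{D\log(V/\epsilon)}.
\]
\begin{enumerate}
\item[(a)] If $\mu$ is an unknown product distribution or an unknown Gaussian, then Algorithm~\ref{alg:main} with the Hamming kernel achieves~\eqref{eq:goal} with probability at least $1-\delta$. Its sample and time complexity are $\poly(d,T,\log(1/\delta))$.
\item[(b)] If $\mu$ is log-concave, then Algorithm~\ref{alg:main} with the heat kernel of $\mu$ achieves~\eqref{eq:goal} with probability at least $1-\delta$. It uses $\poly(d,T,\log(1/\delta))$ samples, kernel evaluations and further operations.
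\end{enumerate}
The polynomials are universal. In particular, they do not depend on the depth or the width.
\end{theorem}

\subsection{Examples}

Our first example is the scale of the unit ball, where $\tau=1$. By~\eqref{eq:D}, the complexity is
\[
\poly(d,\log(1/\delta))\cdot\exp\Big(O\big((V/\epsilon)^{2/3}\log^2(V/\epsilon)\big)\Big).
\]
If moreover $\lambda_i\le i^{-\gamma}$ for some $\gamma>1$, the exponent $2/3$ improves to $2/(2+\gamma)$. If the eigenvalues decay geometrically, then $D=O(\log(V/\epsilon))$. The complexity is then quasi-polynomial in $V/\epsilon$, with no restriction on the depth.

Next, consider isotropic inputs, such as the standard Gaussian or the uniform distribution on $\{-1,1\}^d$. Here $\tau=d$ and $D\le\lceil V/\epsilon\rceil$, so the complexity is $d^{\widetilde O(V/\epsilon)}$. Under the Gaussian, this matches up to logarithmic factors the exponent of $L^1$ regression for a single neuron.

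Part (b) also extends to a mixture of $M$ distributions that each satisfy the hypotheses of Lemma~\ref{lem:approx}. Let $\pi_i(x)$ be the posterior probability of component $i$, and let $K_i$ and $g_i$ be its kernel and its approximant. For the kernel $\sum_i\pi_i(x)\pi_i(x')K_i(x,x')$, the function $\sum_i\pi_ig_i$ has norm at most $\sqrt MB$. Its error is at most the average error of the components.

Finally, a change of kernel is necessary. The next proposition concerns distributions on the line, which are trivially product distributions. See Appendix~\ref{app:recursive} for the proof.

\begin{proposition}\label{prop:recursive}
Let $K(x,x')=\sum_ja_j(xx')^j$ with $0\le a_j\le1$. This covers the recursive kernels of~\cite{zlj} and the multinomial kernels of~\cite{gkkt}. For every small $\epsilon$ there is a distribution $\mu$ on $[-\frac12,\frac12]$ such that $\|g-x_+\|_{L^1(\mu)}\le\epsilon$ implies $\|g\|_K\ge2^{\Omega(1/\epsilon)}$.
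\end{proposition}

\section{Hardness Result}
\label{sec:hard}

Theorem~\ref{thm:upper} is exponential in $D$. In this section we show that this cannot be avoided for any log-concave distribution, even if the learner knows the distribution and the network has one hidden layer.

We use two notions of hardness. A statistical query algorithm~\cite{kearns} submits functions $Q(x,y)\in[-1,1]$ and receives $\E[Q(x,y)]$ up to an additive tolerance. For unrestricted algorithms we use the continuous LWE problem of Bruna et al.~\cite{brst}. In dimension $q$, one receives independent pairs $(u,z)$ with $u\sim N(0,I_q)$. The task is to decide whether $z$ is uniform on $[0,1)$ and independent of $u$, or
\begin{equation}\label{eq:clwe}
z=\frac{2\sqrt q\,\ip{\theta}{u}+e/q}{\sqrt{2\pi}}\bmod1,\qquad e\sim N(0,1),
\end{equation}
for a hidden random unit vector $\theta$. Bruna et al.\ give a polynomial-time quantum reduction to this problem from worst-case lattice problems in dimension $q$ with polynomial approximation factors. We take as a hypothesis that it requires time $2^{\Omega(q)}$. See Appendix~\ref{app:hard} for the proof of the following theorem.

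\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $\mu$ be log-concave and satisfy Assumption~\ref{as:inputs}. Let $\sigma$ be the ReLU, let $\ell(f,y)=\max(0,1-yf)$ with $y\in\{-1,1\}$, and let $k\ge1$. Put $q=\lfloor c(D-1)\rfloor$, and suppose that $2^{-q}<\epsilon\le1/16$.
\begin{enumerate}
\item[(a)] No algorithm that makes at most $2^q$ statistical queries of tolerance $2^{-q}$ achieves~\eqref{eq:goal} with probability above $1/4$ for all label distributions.
\item[(b)] Suppose that $\mu$ is a given Gaussian. Suppose that some learner achieves~\eqref{eq:goal} with probability $3/4$ for all label distributions, and that training and prediction take time $T_0$. Then continuous LWE in dimension $q$ can be solved with advantage $1/2$ in time $\poly(T_0,d,1/\epsilon)$.
\end{enumerate}
\end{theorem}

Take $V\ge1$, let $V/\epsilon$ be large, and set $d=\lceil(V/\epsilon)^{2/3}\rceil$. Both the uniform distribution on the unit ball and $N(0,I_d/d)$ then have $D=\Omega(d)$. So the exponent $2/3$ is optimal for statistical queries, and under the hypothesis it is optimal for all algorithms.

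The upper bound also holds in the statistical query model when $\mu$ is known. Since $K(x,x)\le1$, projecting the feature map onto its top $\lceil(B'/\epsilon)^2\rceil$ principal components moves every function of norm at most $B'$ by at most $\epsilon$ in $L^2(\mu)$. Projected subgradient descent on these features needs only approximate expectations of bounded functions~\cite{fgv}. Hence, for every log-concave $\mu$ with $\tau=1$ and in the range of Theorem~\ref{thm:lower}, the logarithm of the statistical query complexity lies between $\Omega(D)$ and $O(D\log^2(V/\epsilon))$.

\section{Conclusion}

We have shown that one number, read from the covariance spectrum, determines the statistical query complexity of learning $\ell_1$-regularized ReLU networks of any depth under any log-concave distribution. For product and Gaussian inputs the upper bound is achieved by an explicit algorithm, with exponent $2/3$ on the scale of the unit ball. Two questions remain. One is whether the heat kernel of a general log-concave distribution, or a substitute for it, can be computed from samples within the same time. The other is whether the exponent $2/3$ holds for all distributions. Lemma~\ref{lem:contraction} holds for all of them, but we do not know a replacement for Lemma~\ref{lem:diffusion}.

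\newpage
\appendix

\section*{Appendix}

\section{Proof of Lemma~\ref{lem:contraction}}
\label{app:contraction}

Jensen's inequality gives $P(\sigma\circ g)\ge\sigma(Pg)$. Since $\sigma$ is non-decreasing and $1$-Lipschitz, we also have $\sigma(Pg)\ge\sigma(g)-(g-Pg)_+$. Therefore
\[
\big(\sigma\circ g-P(\sigma\circ g)\big)_+\le(g-Pg)_+ .
\]
By stationarity, both differences have mean zero. The $L^1$-norm of a mean-zero function is twice the mean of its positive part, so $[\sigma\circ g]_P\le[g]_P$.

The seminorm vanishes on constants. Hence the seminorm of a neuron is at most the sum of the seminorms of its inputs, weighted by the absolute incoming weights. Induction on the layers proves the bound on $[\nn]_P$. The clipped network equals $(\nn+M)_+-(\nn-M)_+-M$, which gives the last claim.

\section{Proof of Lemma~\ref{lem:diffusion}}
\label{app:diffusion}

We may assume that $\nu$ has mean zero.

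\paragraph{The moment map}
We first find a smooth convex function $\psi$ with $I/\beta\preceq\nabla^2\psi\preceq I/\alpha$ such that $\nabla\psi$ pushes the probability measure $\rho_\psi\propto e^{-\psi}$ forward to $\nu$. This is the potential of Cordero-Erausquin and Klartag~\cite{cek}. We give a construction that also yields the Hessian bounds.

We use Caffarelli's contraction theorem~\cite{caff,cp}. It states that if $\psi_1-a\|\cdot\|^2/2$ is concave and $\psi_2-b\|\cdot\|^2/2$ is convex, with $a,b>0$, then the Brenier map from $\rho_{\psi_1}$ to $\rho_{\psi_2}$ is $\sqrt{a/b}$-Lipschitz.

Let $\mathcal K$ be the set of functions $\psi\ge0$ with $\psi(0)=0$ such that $\psi-\|\cdot\|^2/(2\beta)$ is convex and $\psi-\|\cdot\|^2/(2\alpha)$ is concave. This set is convex, and it is compact for locally uniform convergence. For $\psi\in\mathcal K$, let $\nabla\varphi$ be the Brenier map from $\rho_\psi$ to $\nu$. By the contraction theorem, $\nabla\varphi$ is $(1/\alpha)$-Lipschitz and its inverse is $\beta$-Lipschitz. So $\varphi$ has a unique minimizer $y_0$, and
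\[
\Phi(\psi):=\varphi(\cdot+y_0)-\varphi(y_0)\in\mathcal K.
\]
The map $\Phi$ is continuous. Indeed, $\int\nabla\varphi\,d\rho_\psi=0$, and the measures $\rho_\psi$ have uniform Gaussian tails. So $\nabla\varphi(0)$ and $y_0$ are bounded uniformly over $\mathcal K$. If $\psi_n\to\psi$, any subsequential limit of the maps $\nabla\varphi_n$ is the gradient of a convex function and pushes $\rho_\psi$ to $\nu$. By uniqueness of the Brenier map, it equals $\nabla\varphi$.

By the Schauder--Tychonoff theorem, $\Phi$ has a fixed point $\psi$. Write $\rho=\rho_\psi$ and let $Y\sim\rho$. Then $\nabla\psi(Y-y_0)\sim\nu$, so $\E\nabla\psi(Y-y_0)=0=\E\nabla\psi(Y)$. Strong convexity forces $y_0=0$. Thus $\nabla\psi$ pushes $\rho$ to $\nu$, which means that
\begin{equation}\label{eq:ma}
\log\det\nabla^2\psi=U(\nabla\psi)-\psi+\mbox{const}.
\end{equation}
Caffarelli's regularity theorem~\cite{caffreg} and Schauder estimates show that $\psi$ is smooth.

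\paragraph{The diffusion}
The metric $\nabla^2\psi$ on $\R^m$ is complete, because it is comparable to the Euclidean metric. Subscripts denote partial derivatives, $(\psi^{ij})$ is the inverse of $(\psi_{ij})$, and repeated indices are summed. Derivatives of $U$ are evaluated at $\nabla\psi$. Put $\Gamma(u,v)=\psi^{ij}u_iv_j$, and let $\gen u=e^{\psi}\partial_i(e^{-\psi}\psi^{ij}u_j)$ be the generator of the form $\int\Gamma(u,u)\,d\rho$. Differentiating~\eqref{eq:ma} gives $\psi^{ij}\psi_{ijk}=U_j\psi_{jk}-\psi_k$. It follows that
\begin{equation}\label{eq:gen}
\gen u=\psi^{ij}u_{ij}-U_ju_j\quad\mbox{and}\quad\gen\psi_k=-\psi_k.
\end{equation}
By completeness, $\gen$ is essentially self-adjoint on $C_c^\infty$~\cite{bgl}. So every smooth $u\in L^2(\rho)$ with $\gen u\in L^2(\rho)$ lies in its domain. The semigroup $P_t=e^{t\gen}$ therefore satisfies $P_t1=1$ and $P_t\psi_k=e^{-t}\psi_k$. We transfer it to $L^2(\nu)$ through the diffeomorphism $z=\nabla\psi(y)$. Since $z_k=\psi_k(y)$, this proves (i).

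\paragraph{Curvature}
We check the bound $\Gamma_2\ge\Gamma/2$ of~\cite{kolesnikov}, where $\Gamma_2(u)=\frac12\gen\Gamma(u,u)-\Gamma(u,\gen u)$. Fix a point. After a linear change of $y$ and the dual change of $z$, we may assume that $\psi_{ij}=\delta_{ij}$ there. At that point,
\[
(\gen u)_l=\gen u_l-\psi_{ijl}u_{ij}-U_{jl}u_j.
\]
Taking $u=\psi_k$ and using~\eqref{eq:gen} gives $\gen\psi_{kl}=-\delta_{kl}+\psi_{ijk}\psi_{ijl}+U_{kl}$. Hence
\[
\gen\psi^{kl}=-\gen\psi_{kl}+2\psi_{ijk}\psi_{ijl}=\delta_{kl}+\psi_{ijk}\psi_{ijl}-U_{kl}.
\]
Write $W_{ij}=\psi_{ijl}u_l$. The product rule yields
\begin{align*}
\tfrac12\gen\Gamma(u,u)&=\tfrac12(\gen\psi^{kl})u_ku_l+u_l\gen u_l+u_{ij}u_{ij}-2W_{ij}u_{ij},\\
\Gamma(u,\gen u)&=u_l\gen u_l-W_{ij}u_{ij}-U_{kl}u_ku_l.
\end{align*}
Subtracting, and using the convexity of $U$,
\[
\Gamma_2(u)=\tfrac12\|\nabla u\|^2+\tfrac12U_{kl}u_ku_l+\|\nabla^2u-\tfrac12W\|_F^2+\tfrac14\|W\|_F^2\ \ge\ \tfrac12\Gamma(u,u).
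\]

\paragraph{The pointwise bound}
Wang's Harnack inequality~\cite{wang,bgl} states that on a complete weighted manifold with $\Gamma_2\ge\kappa\Gamma$ and $\kappa>0$,
\[
|P_th(y)|^2\exp\Big(-\frac{\kappa\,\mathrm{dist}(y,y')^2}{e^{2\kappa t}-1}\Big)\le P_t(h^2)(y').
\]
Take $\kappa=1/2$, integrate over $y'\sim\rho$, and apply Jensen's inequality on the left. This gives (ii) with $r(\nabla\psi(y))=\frac12\int\mathrm{dist}(y,y')^2\,d\rho(y')$. Bounding the distance by the length of the straight segment gives
\[
\mathrm{dist}(y,y')^2\le\ip{y-y'}{\nabla\psi(y)-\nabla\psi(y')}.
\]
Integration by parts gives $\E\nabla\psi(Y)=0$ and $\E\ip{Y}{\nabla\psi(Y)}=m$. So the right-hand side has mean $2m$ under $\rho\otimes\rho$, and $\int r\,d\nu\le m$.

\section{Proof of Lemma~\ref{lem:approx}}
\label{app:approx}

We have $\sqrt{\lambda_D}\le\epsilon D$ and $D\le\lceil1/\epsilon\rceil$. Let $f$ be $\nn$ clipped to $[-1/\epsilon,1/\epsilon]$. By~\eqref{eq:path} and Assumption~\ref{as:inputs}, $\|\nn\|_{L^2(\mu)}\le2$. Since $(|t|-1/\epsilon)_+\le\epsilon t^2/4$, we get $\|\nn-f\|_{L^1(\mu)}\le\epsilon$.

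Expanding the square shows that a sketch satisfies $\E_R\|Rw\|^2=\|w\|^2$ and
\begin{equation}\label{eq:sketch}
\E_R\E_x\big(\ip{Rw}{Rx}-\ip{w}{x}\big)^2\le2\|w\|^2\tau/m\le\epsilon^2\|w\|^2.
\end{equation}
Let $F(z)=f(R^\top z)$. This is a clipped network on $\R^m$, with first-layer weights $Rw_j$ and the same numbers $c_j$. By~\eqref{eq:path} and~\eqref{eq:sketch},
\begin{equation}\label{eq:reduce}
\E_R\E_x|\nn(x)-F(Rx)|\le2\epsilon.
\end{equation}
It remains to approximate $F(Rx)$. We write $\sd$ for standard deviation.

\paragraph{Product distributions}
Let $z=Rx$. The probability over $R$ and $x$ that some coordinate of $z$ is clipped is at most $\epsilon^2$. If none is clipped, then $\|\bar z-z\|\le\epsilon$. Since $|F|\le1/\epsilon$,
\[
\E_R\E_x|F(z)-F(\bar z)|\le2\epsilon+\epsilon\sum_jc_j\E_R\|Rw_j\|\le3\epsilon.
\]

Order the coordinates of $x$ so that $\Var(x_i)=\lambda_i$. Call a bucket \emph{frozen} if it receives one of the first $D-1$ coordinates, and \emph{free} otherwise. Given $R$, the coordinates of $\bar z$ are independent. Let $P$ resample each free coordinate independently with probability $1/D$. This operator preserves the law of $\bar z$, and
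\[
P\ip{v}{\bar z}-\ip{v}{\bar z}=-\frac1D\sum_{b\ \mathrm{free}}v_b(\bar z_b-\E\bar z_b).
\]
Clipping does not increase variance, so $\sd(\bar z_b)\le\sd(z_b)+\epsilon$. Hence
\[
[\ip{v}{\cdot}]_P\le\frac1D\Big(\Big(\sum_{b\ \mathrm{free}}v_b^2\,\Var(z_b)\Big)^{1/2}+\epsilon\|v\|\Big).
\]
Take $v=Rw$. The variance of $z_b$ is the sum of the $\lambda_i$ in bucket $b$, whatever the signs of $R$ are. Averaging over the signs replaces $v_b^2$ by the sum of the $w_i^2$ in that bucket. A coordinate in a free bucket has variance at most $\lambda_D$, and two coordinates share a bucket with probability $1/m$. Therefore
\[
\E_R\sum_{b\ \mathrm{free}}v_b^2\,\Var(z_b)\le(\lambda_D+\tau/m)\|w\|^2.
\]
This gives $\E_R[\ip{Rw}{\cdot}]_P\le3\epsilon\|w\|$. By Lemma~\ref{lem:contraction}, $\E_R[F]_P\le6\epsilon$.

Condition on the frozen coordinates, and let $F=\sum_SF_S$ be the orthogonal (Efron--Stein) decomposition over sets $S$ of free buckets. Then $PF=\sum_S(1-1/D)^{|S|}F_S$. Put $a=\lceil2D\log(1/\epsilon)\rceil$ and
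\[
g=\sum_{|S|\le a}(1-1/D)^{|S|}F_S.
\]
By orthogonality, $\|PF-g\|_{L^2}\le e^{-a/D}/\epsilon\le\epsilon$. With~\eqref{eq:reduce}, the expected $L^1$-distance from $\nn$ to $g$ is at most $12\epsilon$.

We now bound the norm of $g$. Each $F_S$ is a signed sum of $2^{|S|}$ conditional expectations of $F$, so $|F_S|\le2^a/\epsilon$. It depends on a set $S'$ of at most $a+D$ coordinates of $\bar z$, and each coordinate takes at most $M=\poly(\tau/\epsilon)$ values. The expansion of the product~\eqref{eq:hamming} is a sum of positive semidefinite kernels. It contains $\mathbf1[\bar z_{S'}(x)=\bar z_{S'}(x')]$ with coefficient at least $m^{-|S'|}/4$. So
\[
\|F_S\|_{K_R}\le2(mM)^{(a+D)/2}\cdot2^a/\epsilon.
\]
There are at most $(m+1)^a$ sets $S$, and $\|g\|_{K_R}\le B$ follows.

\paragraph{Log-concave distributions}
Partition $\R^d$ by a grid of side $\epsilon/\sqrt D$ in the coordinates along the top $D-1$ eigenvectors of the covariance. Keep the cells of positive probability that meet the ball of radius $\sqrt\tau/\epsilon$ about the origin. There are at most $(\tau/\epsilon)^{CD}$ of them. The other cells have total probability at most $\epsilon^2$. We approximate $F$ by zero there, at a cost of at most $\epsilon$.

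For a kept cell $Q$, put $s_Q=\sum_jc_j\,\sd(\ip{Rw_j}{Rx}\mid x\in Q)$. We split $\ip{Rw}{Rx}$ into three terms. The part of $\ip{w}{x}$ along the top eigenvectors varies by at most $\epsilon\|w\|$ within a cell. The rest of $\ip{w}{x}$ has variance at most $\lambda_D\|w\|^2$. The third term is the sketching error in~\eqref{eq:sketch}. Conditioning does not increase the variance on average, so
\begin{equation}\label{eq:cells}
\E_R\sum_Q\mu(Q)\,s_Q\le\sqrt{\lambda_D}+2\epsilon\le3\epsilon D.
\end{equation}

Fix $R$ and $Q$. Since $Q$ is convex, the law $\nu$ of $Rx$ given $x\in Q$ is log-concave. If it is a point mass, the constant kernel represents $F$ exactly. Otherwise we work on its affine hull, where it has a density $p$. Convolve $p$ with a narrow Gaussian, multiply by a wide Gaussian, and normalize. The resulting law $\tilde\nu$, with density $\tilde p$, satisfies the hypothesis of Lemma~\ref{lem:diffusion}. We choose the two Gaussians so that
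\[
\int|p-\tilde p|\le\epsilon^2\quad\mbox{and}\quad\mathrm{Cov}(\tilde\nu)\preceq4\,\mathrm{Cov}(\nu).
\]
Let $P_t=e^{-tA}$ and $r$ be given by that lemma, and set
\[
G=\{z:\ p(z)\le2\tilde p(z),\ r(z)\le m/\epsilon^2\},\qquad t_1=\log(1+m/\epsilon^2).
\]
We have $\nu(p>2\tilde p)\le2\epsilon^2$, so Markov's inequality gives $\nu(G^c)\le4\epsilon^2$.

For $z\in G$, part (ii) of the lemma shows that $P_{t_1}h(z)=\ip{\phi(z)}{h}_{L^2(\tilde\nu)}$ for some $\phi(z)$ with $\|\phi(z)\|^2_{L^2(\tilde\nu)}\le e$. Set $\phi(z)=0$ outside $G$. The heat kernel is
\[
K_R(x,x')=e^{-1}\ip{\phi(Rx)}{\phi(Rx')}_{L^2(\tilde\nu)}
\]
when $x$ and $x'$ lie in the same kept cell, and it is zero otherwise. It does not depend on the network.

Let $P=P_{1/D}$. By part (i), every affine function $u$ has $[u]_P\le\sd_{\tilde\nu}(u)/D\le2\,\sd_\nu(u)/D$. Lemma~\ref{lem:contraction} then gives $[F]_P\le4s_Q/D$. Let $\Pi$ be the spectral projection of $A$ onto $[0,a]$, where $a=2D\log(1/\epsilon)$. The spectral theorem gives
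\[
\|PF-\Pi PF\|_{L^2(\tilde\nu)}\le e^{-a/D}/\epsilon=\epsilon.
\]
It also shows that $\Pi PF=P_{t_1}h$, where $h=e^{t_1A}\Pi PF$ has norm at most $e^{t_1a}/\epsilon$.

On the cell $Q$ we use the approximant $g_Q=\mathbf1_G\cdot P_{t_1}h=\ip{\phi}{h}$. Its kernel norm is at most $e^{t_1a+1}/\epsilon$, and
\[
\|F-g_Q\|_{L^1(\nu)}\le2\|F-\Pi PF\|_{L^1(\tilde\nu)}+\nu(G^c)/\epsilon\le8s_Q/D+6\epsilon.
\]
Let $g(x)=g_Q(Rx)$ on each kept cell. Squared norms add over the cells, so $\|g\|_{K_R}\le B$. By~\eqref{eq:reduce} and~\eqref{eq:cells}, the expected error is at most $2\epsilon+\epsilon+24\epsilon+6\epsilon=33\epsilon$.

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:main}

Fix a network $\nn$ whose risk is within $\epsilon/4$ of the infimum. Apply Lemma~\ref{lem:approx} to $\nn/V$ with accuracy $\epsilon/(264V)$, and build the kernels with this accuracy. The effective dimension grows by a factor of at most $264$, so $B\le T^C$.

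By Markov's inequality, with probability at least $1/2$ a sketch admits a function $g$ with $\|g\|_{K_R}\le VB$ and $\|\nn-g\|_{L^1(\mu)}\le\epsilon/4$. Take $J=\lceil\log_2(3/\delta)\rceil$. Some sketch succeeds with probability at least $1-\delta/3$, and then $\|g\|_K\le B':=\sqrt J\,VT^C$. Because the loss is $1$-Lipschitz, the risk of $g$ is within $\epsilon/2$ of the infimum.

Since $K(x,x)\le1$, the ball of radius $B'$ has Rademacher complexity at most $B'/\sqrt n$. With probability at least $1-\delta/3$, the empirical and true means of $\ell(g'(x),y)-\ell(0,y)$ then differ by at most $CB'\sqrt{\log(3/\delta)/n}$ for all $g'$ in the ball~\cite{bm}. This is at most $\epsilon/8$ for $n=\poly(T,\log(1/\delta))$. Adding the optimization error $\epsilon/4$ proves (b), and it proves (a) for product distributions.

Now let $\mu$ be Gaussian with covariance $\Sigma$. Let $\widehat\Sigma$ be the sample covariance of $n_0$ further inputs, and let $\widehat\mu$ be the Gaussian with the mean of $\mu$ and covariance $\widehat\Sigma$. For any $\zeta>0$, taking $n_0=\poly(d,1/\zeta,\log(1/\delta))$ ensures, with probability at least $1-\delta/3$, that $\widehat\Sigma\preceq2\Sigma$ and that $\widehat\mu$ is within $\zeta$ of $\mu$ in total variation. This holds for every $\Sigma$, by affine invariance.

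In an eigenbasis of $\widehat\Sigma$, the law $\widehat\mu$ is a product distribution. It satisfies Assumption~\ref{as:inputs} once $x$ is divided by $\sqrt2$, which changes $V$ and $D$ by constant factors. Rotations preserve Assumption~\ref{as:weights}. So the argument above, with adjusted constants, gives $g$ with $\|g\|_K\le B'$ and $\|\nn-g\|_{L^1(\widehat\mu)}\le\epsilon/8$. We have $|g|\le B'$, and $\nn$ has $L^2$-norm $O(V)$ under both laws. By Cauchy--Schwarz, the errors under $\mu$ and $\widehat\mu$ differ by at most $CB'\sqrt\zeta$. Choosing $\zeta=(c\epsilon/B')^2$ completes the proof.

\section{Proof of Proposition~\ref{prop:recursive}}
\label{app:recursive}

By Bernstein's theorem on the approximation of $|x|$, the uniform distance on $[-\frac12,\frac12]$ from $x_+$ to the polynomials of degree $n$ is at least $c/n$. Take $n=\lfloor c/(2\epsilon)\rfloor$. By duality, there is a signed measure of total variation one that annihilates these polynomials and gives $x_+$ an integral of at least $2\epsilon$. Let $\mu$ be its absolute value. Every polynomial of degree $n$ is then at distance at least $2\epsilon$ from $x_+$ in $L^1(\mu)$.

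The Taylor coefficients of $g$ are bounded by $\|g\|_K$. So on the interval, $g$ is within $2^{-n}\|g\|_K$ of a polynomial of degree $n$. Hence $\|g-x_+\|_{L^1(\mu)}\le\epsilon$ forces $\|g\|_K\ge\epsilon2^n$.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:hard}

The hypothesis on $\epsilon$ implies $q\ge5$. By the minimality of $D$,
\begin{equation}\label{eq:room}
V\sqrt{\lambda_q}\ge V\sqrt{\lambda_{D-1}}>\epsilon(D-1)\ge\epsilon q/c.
\end{equation}
Let $u\in\R^q$ consist of the top $q$ principal components of $x$, centered and scaled to unit variance. Then $u$ is isotropic and log-concave. For a unit vector $\theta$, the variable $\ip{\theta}{u}$ is an affine function of $x$ whose gradient has norm at most $1/\sqrt{\lambda_q}$.

Both parts use labels that satisfy
\begin{equation}\label{eq:labels}
\E[y\mid x]=\kappa\cos\ip{\xi}{u},\qquad\kappa\ge\tfrac12,\qquad0<\|\xi\|\le\omega,\qquad\E\cos^2\ip{\xi}{u}\ge\tfrac7{16}.
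\end{equation}
Here $\omega=C_0\sqrt q$ for a large constant $C_0$. We take $c=1/(160C_0^2)$.

\paragraph{A good network}
Let $t=\ip{\xi}{u}/\|\xi\|$. Let $\chi$ be the piecewise linear interpolant of $\cos(\|\xi\|t)$ on $[-4,4]$, on a uniform mesh of width at most $1/(2\omega)$, extended by constants outside. Then $|\chi|\le1$, and its error on $[-4,4]$ is at most $1/32$. Chebyshev's inequality gives $\Pr(|t|>4)\le1/16$, so
\[
\E[\chi(t)\cos\ip{\xi}{u}]\ge\tfrac7{16}-\tfrac1{32}-\tfrac2{16}\ge\tfrac14.
\]
The changes of slope of $\chi$ have absolute sum at most $8\omega^2+2\omega\le10\omega^2$. Therefore
\[
\nn(x):=16\epsilon\chi(t)=b+\sum_i\alpha_i(\ip{v}{x}-b_i)_+,
\quad\mbox{with}\quad\|v\|=1,\quad\sum_i|\alpha_i|\le\frac{160\epsilon\omega^2}{\sqrt{\lambda_q}}\le V,
\]
where the last inequality is~\eqref{eq:room}. Since $\lambda_q\le1$, it also gives $|\nn|\le16\epsilon\le\min(1,V)$.

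To realize $\nn$ in $\nn_{k,L,\sigma}$, scale each neuron by $L$, pass it through a chain of $k-1$ further ReLUs with weight $L$, and use the output weights $\alpha_i/L^k$. The hinge risk of $\nn$ is $1-\E[y\nn(x)]\le1-2\epsilon$.

Let $h$ be the learner's predictor clipped to $[-1,1]$. Clipping does not increase the hinge loss, so~\eqref{eq:goal} implies
\begin{equation}\label{eq:corr}
\E[y\,h(x)]\ge\epsilon.
\end{equation}

\paragraph{Statistical queries}
By the slicing theorem of Klartag and Lehec~\cite{kl}, the density $p$ of an isotropic log-concave vector in $\R^q$ is bounded by $C_1^q$ for a universal constant $C_1$. Take $C_0\ge16\pi C_1$, draw $\xi$ uniformly from $[-C_0,C_0]^q$, and set $\kappa=1$. For a function $g$ of $x$ with $|g|\le1$, let $\bar g(u)=\E[g(x)\mid u]$. Plancherel's theorem gives
\[
\E_\xi\big|\E_x[g(x)e^{i\ip{\xi}{u}}]\big|^2\le\Big(\frac{\pi}{C_0}\Big)^q\int\bar g^2p^2\le16^{-q}.
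\]
So $|\E[y\,g(x)]|\le2^{-q}$, except with probability $4^{-q}$ over $\xi$. The same argument with $g=1$ and frequency $2\xi$ gives $|\E\cos(2\ip{\xi}{u})|\le2^{-q}$, and hence~\eqref{eq:labels}, with the same exceptional probability.

Write each query as $Q_0(x)+yQ_1(x)$, where $|Q_1|\le1$, and answer it with $\E[Q_0(x)]$. Given the learner's random bits, this fixes all its queries and its output $h$ independently of $\xi$. Except with probability $(2^q+2)4^{-q}<1/4$, three things hold: all the answers are within tolerance, condition~\eqref{eq:labels} is met, and $\E[y\,h(x)]\le2^{-q}<\epsilon$. In that event~\eqref{eq:corr} fails. Averaging shows that for some $\xi$ the learner succeeds with probability less than $1/4$. This proves (a).

\paragraph{Continuous LWE}
Given a pair $(u,z)$, build $x\sim\mu$ by using $u$ for the top $q$ standardized principal components and fresh Gaussians for the others. Draw $y\in\{-1,1\}$ with mean $\cos(2\pi z)$. Under~\eqref{eq:clwe},
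\[
\E[y\mid x]=e^{-\pi/q^2}\cos\ip{\xi}{u},\quad\mbox{where}\quad\xi=\sqrt{8\pi q}\,\theta.
\]
Since $u$ is Gaussian, $\E\cos^2\ip{\xi}{u}\ge1/2$. So~\eqref{eq:labels} holds if $C_0\ge\sqrt{8\pi}$.

Run the learner on these examples, stopping training and prediction at time $T_0$. Use $O(1/\epsilon^2)$ fresh examples to estimate $\E[y\,h(x)]$ within $\epsilon/3$ with probability $0.95$, and accept if the estimate exceeds $\epsilon/2$. Under~\eqref{eq:clwe}, inequality~\eqref{eq:corr} shows that we accept with probability at least $0.7$. If $z$ is uniform, then $\E[y\,h(x)]=0$, and we accept with probability at most $0.05$. This proves (b).

\end{document}
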